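# Truncating the Prior Can Make the Flow Matching Velocity Cryptographically Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected flow matching (RFM) trains generative flows on constrained domains. On the hypercube, it keeps the straight conditional paths of flow matching (FM) and replaces the Gaussian prior by a uniform or truncated Gaussian one. We show that this replacement can make the target velocity intractable. Assume that one-way functions secure against circuits exist, and fix any i.i.d. prior on $[-1,1]^d$ whose marginal density has bounded variation. We construct data on which a polynomial-size model has vanishing FM loss, while every polynomial-size model has RFM loss $\Omega(d)$, the same order as the zero field. More generally, two even log-concave marginals are separated in both directions unless one is a dilation of the other. If learning parity with noise is hard, the two priors of RFM already cause a loss proportional to the data variance on the vertices of a random rotated box, where the FM velocity is a network with one hidden layer. For a Gaussian truncated at $\kappa$ standard deviations, and again assuming one-way functions, the worst-coordinate loss has a sharp threshold at $\kappa=\sqrt{2\log d}$. Our lower bounds concern the loss, and the Wasserstein guarantee derived from it, rather than sample quality.

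## 1. Introduction

Flow-based generative models transport a simple prior to the data along an ordinary differential equation. Flow matching (FM) learns the velocity of this equation by regression, usually along straight lines from Gaussian samples to data points (Lipman et al., 2023). For a Lipschitz model, a small regression loss implies a small Wasserstein error (Albergo & Vanden-Eijnden, 2023).

Xie et al. (2024) extend this framework to constrained domains through reflected flow matching (RFM). On convex domains they retain both the straight paths and the Wasserstein bound. The prior must now lie in the domain, so they use the uniform distribution or a truncated Gaussian. A training step costs no more than in FM, and they count the free choice of prior among the advantages of the method. However, the prior also determines the function to be learned, and the Wasserstein bound is useful only if a model of reasonable size can approximate that function. Can RFM always reach a small loss on data where FM can?

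Non-Gaussian priors have been studied for sample quality (Jolicoeur-Martineau et al., 2023), regularity and statistical rates (Mena et al., 2025), and the number of sampling steps (Zhou et al., 2026). The computational lower bounds we know of concern Gaussian noise. Song (2024) proves cryptographic hardness of score estimation. Montanari & Vu (2025) study easily sampled distributions whose Gaussian denoisers are conjecturally intractable. The closest work is Gupta et al. (2024), who use one-way functions to construct data with easy Gaussian scores for which posterior sampling, given a subset of the coordinates, is hard. Their observation singles out which coordinates are seen. An i.i.d. prior treats all coordinates alike and can have exactly the Gaussian covariance. To our knowledge, no computational separation between two such priors was known.

In this work, we answer the question negatively under standard cryptographic assumptions. Every fixed non-Gaussian marginal of bounded variation and finite variance is hard on some data where the Gaussian is easy, with a loss of the largest possible order (Theorem 3.1). Among even log-concave marginals, the separation holds in both directions for every pair of distinct shapes. For the two priors used by Xie et al., hardness already occurs for a linear image of independent signs (Theorem 3.3). We then find how mild a truncation must be to leave the worst-coordinate loss essentially intact (Theorem 3.4). Finally, we show that curved conditional flows remove the obstruction for both priors (Theorem 3.5).

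## 2. Background

### 2.1 Reflected Flow Matching

Let $Y\in[-1,1]^d$ be a data sample. Let $Z\sim\rho^{\otimes d}$ be an independent prior sample, where $\rho$ is a density on $\mathbb R$. The straight path, its denoiser and its velocity are
$$X_t=(1-t)Z+tY,\qquad m_t(x)=\mathbb E[Y\mid X_t=x],\qquad v_t(x)=\frac{m_t(x)-x}{1-t}.$$
Equivalently, $v_t(x)=\mathbb E[Y-Z\mid X_t=x]$. The loss of a velocity model $u$ is
$$\mathcal L_\rho(u)=\sum_{i=1}^d\mathcal L_{\rho,i}(u),\qquad \mathcal L_{\rho,i}(u)=\int_0^1\mathbb E\,|u_i(X_t,t)-v_{t,i}(X_t)|^2\,dt .$$
For the standard Gaussian density $\gamma$, this is the FM loss. For $\rho$ supported on $[-1,1]$, it is the RFM loss. In that case Xie et al. (2024, Theorem 3.5) bound the squared Wasserstein-2 error of an $M$-Lipschitz model by
$$e^{1+2M}\mathcal L_\rho(u).\tag{1}$$

Their path is ours stopped at time $1-\sigma_{\min}$ and linearly reparametrized. We take $\sigma_{\min}=0$. Our lower bounds use only times bounded away from $1$, so they persist for all sufficiently small $\sigma_{\min}$.

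We call a density *regular* if it has bounded variation on $\mathbb R$ and a finite second moment. Log-concave densities are regular. For regular $\rho$, the zero field has loss at most $\mathbb E\|Y-Z\|^2=O(d)$.

### 2.2 Efficient Velocity Models

All statements concern sequences of instances with $d\to\infty$. An *efficient model* is a sequence of Boolean circuits of size $\mathrm{poly}(d)$ that read $(x,t)$ and output $u(x,t)$ in fixed-point notation with $\mathrm{poly}(d)$ digits. This includes polynomial-size neural networks evaluated in finite precision. By the triangle inequality, our RFM lower bounds also apply to any field that an efficient model approximates within $1/d$ on the cube.

We write $U\approx V$ if no polynomial-size circuits distinguish $U$ from $V$ with advantage more than $o(1)$. We use two standard assumptions.

**(OWF)** One-way functions secure against polynomial-size circuits exist. By Håstad et al. (1999), there is then an efficiently computable generator $G$ on $\mathbb F_2^n$, of any prescribed polynomial output length, such that $G(S)\approx$ uniform when $S$ is uniform.

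**(LPN)** Let $A\in\mathbb F_2^{25n\times n}$ and $s\in\mathbb F_2^n$ be uniform, and let $\varepsilon$ have independent Bernoulli$(1/4)$ entries. Then $(A,As+\varepsilon)\approx(A,\text{uniform})$. This is decisional learning parity with noise (Blum et al., 1993).

## 3. Proposed Constructions

### 3.1 Separation of Priors

Our main result compares two priors on the same data (see Appendix A.2 for proof).

**Theorem 3.1 (Separation).** *Assume (OWF). Let $\rho$ be a log-concave density and $\nu$ a regular density. Suppose that either*

*i) $\rho$ is Gaussian and $\nu$ is not; or*

*ii) both are even and $\nu$ is not a dilation of $\rho$.*

*Then there is $c=c(\rho,\nu)>0$ with the following property. For every $\beta>0$ there are efficiently samplable distributions on $[-1,1]^d$ such that some efficient model has $\mathcal L_\rho\le d^{-\beta}$, while every efficient model has $\mathcal L_\nu\ge cd$, for all large $d$ in the sequence.*

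Case i) covers every regular $\nu$ supported on $[-1,1]$. On these data, the guarantee (1) is at least a constant fraction of the squared diameter of the cube for every efficient model, whatever its Lipschitz constant. In particular, no efficient procedure converts accurate FM models into accurate RFM models in general.

Case ii) shows that the advantage can also go the other way: some data are easy for the uniform prior and hard for the Gaussian. Dilations must be excluded, because dilating the prior only reparametrizes the denoisers in time and scale.

The proof uses the *affinity profile*
$$h_\rho(a)=\int\sqrt{\rho(x-a)\rho(x+a)}\,dx,$$
which is small when the signals $\pm a$ are easy to tell apart. Under either hypothesis, we find $a,b,\lambda>0$ with
$$h_\rho(\lambda a)<h_\nu(a),\qquad 0<h_\nu(b)<h_\rho(\lambda b).\tag{2}$$
The data consist of a key encoded at amplitude $a$ and a payload encoded at amplitude $b$. The payload satisfies parity checks whose values are pseudorandom functions of the key. Under $\rho$, the key becomes readable before the checks affect the posterior. Under $\nu$, there is an interval of time in which the checks determine the payload while the key is still hidden.

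**Example 3.2 (Uniform Prior).** For $\rho=\gamma$ and $\nu$ uniform on $[-1,1]$, we have $h_\rho(a)=e^{-a^2/2}$ and $h_\nu(a)=(1-a)_+$. Then (2) holds with $(a,b,\lambda)=(1/2,1/10,3)$.

### 3.2 Rotated Boxes

When the prior density jumps at the boundary, the data can be much simpler (see Appendix A.3 for proof).

**Theorem 3.3.** *Assume (LPN). Let $\nu$ be regular, supported on $[-1,1]$, and bounded away from zero there. There is a matrix $Q$ with $d=\mathrm{poly}(n)$ rows and orthogonal columns, determined by a random binary matrix $A$, such that the following holds. For independent uniform signs $\xi$, the vector $Y=Q\xi$ lies in $[-1,1]^d$ and has total variance $n/4+o(1)$. Moreover:*

*i) The FM velocity is exactly*
$$v_t(x)=\frac1{1-t}\left(Q\tanh\frac{t\,Q^\top x}{(1-t)^2}-x\right),$$
*and it is $(1-t)^{-3}$-Lipschitz in $x$.*

*ii) Every efficient model that receives $A$ as an additional input has $\mathbb E_A\,\mathcal L_\nu\ge c(\nu)\,n$ for large $n$, where $c(\nu)>0$.*

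Part ii) covers polynomial-time training algorithms, even those given a full description of the data distribution. The cause is the sharp edge of the prior. From $R$ noisy copies of a number, one can recover it to precision about $R^{-1/2}$ under Gaussian noise, but to precision about $R^{-1}$ under $\nu$. The extra precision reveals linear equations in $\xi$ that are hard to solve.

### 3.3 Truncation Threshold

One may try to avoid the problem by narrowing the Gaussian as $d$ grows. Let $\gamma_\kappa$ be the density of $\mathcal N(0,\kappa^{-2})$, and let $\nu_\kappa$ be its truncation to $[-1,1]$. Xie et al. use $\kappa=1$ for images. Write $\mathcal L^{\max}_\rho=\max_i\mathcal L_{\rho,i}$ for the worst-coordinate loss. The next theorem is proved in Appendix A.4.

**Theorem 3.4 (Threshold).** *Let $\kappa=\sqrt{2\alpha\log d}$ with $\alpha>0$ fixed.*

*i) Suppose $\alpha>1$. For any data on the cube and any efficient model $u$, some efficient model $\tilde u$ satisfies*
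$$\mathcal L^{\max}_{\nu_\kappa}(\tilde u)\le3\,\mathcal L^{\max}_{\gamma_\kappa}(u)+O\big(d^{(1-\alpha)/2}\big).$$

*ii) Suppose $\alpha<1$ and assume (OWF). For every $\beta>0$ there are efficiently samplable data on the cube such that some efficient model has $\mathcal L_{\gamma_\kappa}\le d^{-\beta}$, while every efficient model has $\mathcal L^{\max}_{\nu_\kappa}=\Omega(1/\sqrt{\log d})$.*

The threshold is the point at which a typical Gaussian sample already lies in the cube.

### 3.4 Construction of Curved Conditional Flows

The RFM framework also allows conditional flows that are not straight. A time-dependent version of the mirror maps of Liu et al. (2023) avoids our lower bounds.

Let $\nu$ be the uniform or the truncated standard Gaussian density on $[-1,1]$. Let $\psi_0$ be the increasing map that pushes $\gamma$ to $\nu$, and let $\mathrm{clip}$ be the projection onto $[-1,1]$. Acting coordinatewise, define
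$$\psi_t=(1-t)\psi_0+t\,\mathrm{clip},\qquad \phi_t(x\mid y)=\psi_t\big((1-t)\psi_0^{-1}(x)+ty\big).$$

**Theorem 3.5.** *For $x\in(-1,1)^d$ and $y\in[-1,1]^d$, the flow $\phi_t(x\mid y)$ runs from $x$ to $y$ inside the cube. Given any field $u$, define $\tilde u$ for $t<1$ by*
$$\tilde u_i(\psi_t(z),t)=\partial_t\psi_t(z_i)+\psi_t'(z_i)\,u_i(z,t).$$
*Then the RFM loss of $\tilde u$, for this conditional flow and the prior $\nu^{\otimes d}$, is at most $\mathcal L_\gamma(u)$.*

*Proof.* For $t<1$, the map $\psi_t$ is an increasing bijection from $\mathbb R$ to $(-1,1)$, and $\psi_1(y)=y$. This gives the first claim.

Both priors are even and satisfy $\nu\ge\gamma$ on $[-1,1]$. Hence $|\psi_0(z)|\le|z|$ and $\psi_0'(z)=\gamma(z)/\nu(\psi_0(z))\le1$. It follows that $0\le\psi_t'\le1$ almost everywhere.

The new path is $\psi_t(X_t)$, where $X_t$ is the Gaussian path. Differentiating and conditioning on $X_t$ shows that its marginal velocity is given by the formula for $\tilde u$ with $v_t$ in place of $u$. The error in coordinate $i$ is therefore $\psi_t'\cdot(u_i-v_{t,i})$. ∎

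## 4. Conclusion

Under standard cryptographic assumptions, no fixed regular i.i.d. prior on the cube lets straight-path RFM reach a small loss efficiently whenever FM can. For a Gaussian, truncation beyond $\sqrt{2\log d}$ standard deviations essentially preserves the worst-coordinate loss, and the constant is sharp. Curving the conditional flow preserves the loss with the original priors.

**Limitations.** The lower bounds are conditional and asymptotic, and we have not optimized their constants. They concern constructed data and do not show that natural images are hard. They also do not exclude good samples from a model with a large loss, since our distributions are efficiently samplable. We do not treat priors with dependent coordinates, or the truncation threshold for the total loss.

## A. Theoretical Results

### A.1 Criteria for Easy and Hard Velocities

Every prior density below has second moment $O(1)$ and variation $V\le\mathrm{poly}(d)$. Shifting $Z$ by a vector $w$ changes its law by at most $V\|w\|_1$ in total variation (TV).

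For a binary-input channel with output densities $W_\pm$, the *overlap* is $\int\min(W_+,W_-)$ and the *affinity* is $\int\sqrt{W_+W_-}$. Suppose a word $C$ is sent bit by bit through a channel of affinity at most $z$. Then $C+x$ is at least as likely as $C$ with probability at most $z^{|x|}$, where $|x|$ is the Hamming weight. This is the Bhattacharyya bound, obtained by applying Markov's inequality to the square root of the likelihood ratio.

**Lemma A.1.** *Let $(U,X)$ and $(\tilde U,\tilde X)$ be within $\eta$ in TV, with $|U|,|\tilde U|\le1$. Let $f$ and $\tilde f$ be $[-1,1]$-valued versions of $\mathbb E[U\mid X=\cdot\,]$ and $\mathbb E[\tilde U\mid\tilde X=\cdot\,]$. Then $\mathbb E|f(X)-\tilde f(X)|^2\le8\eta$.*

*Proof.* Let $p,\tilde p$ be the densities of $X,\tilde X$. Then
$$\int|f-\tilde f|\,p\le\int|fp-\tilde f\tilde p|+\int|p-\tilde p|\le4\eta,$$
and $|f-\tilde f|\le2$. ∎

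**Lemma A.2.** *Let $\eta\ge1/\mathrm{poly}(d)$, $t\le1-\eta$ and $|y|\le1$. The law of $(1-t)Z_1+ty$ is within $\eta$ in TV of a histogram on a fixed dyadic grid with $\mathrm{poly}(d)$ cells. Its masses have $O(\log d)$ digits and depend on only $O(\log d)$ digits of $t$.*

*Proof.* The density has variation, and hence supremum, at most $V/\eta$. By Chebyshev's inequality, all but $\eta/10$ of its mass lies in a fixed interval of polynomial length. Averaging over cells of width $h$ changes the density by at most $hV/\eta$ in $L^1$. Rounding $t$ down by $\delta$ moves the sample by $\delta|y-Z_1|$. For polynomially small $\delta$, this changes its cell with probability at most $\eta/10$. Finally, round the masses. ∎

A circuit can store these histograms for polynomially many values of $y$. It can then evaluate their likelihoods and sample their digits exactly. Our reductions always sample noise in this way, at a total TV cost of $o(1)$.

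The next lemma uses the two-regime argument of Gupta et al. (2024). Let $U_i$ be a random sign with conditional mean $Y_i$, drawn using fresh randomness. Define $\tilde U_i$ from $\tilde Y_i$ in the same way.

**Lemma A.3 (Easy Velocities).** *Let $\rho$ be log-concave and let $S$ be a uniform bit string. Suppose that, given $S$, the vector $Y$ consists of independent blocks. Each block takes values in a fixed set of polynomial size, with rational probabilities efficiently computable from $S$. For each $j$, there is a distinct key block whose law depends only on $S_j$.*

*Let $\tilde Y$ have independent blocks of the same kind that do not depend on a seed, and let $\tilde X_t$ be its path. Suppose that for some $t_*$ and some $\eta\ge1/\mathrm{poly}(d)$:*

*(E1) for $t\le t_*$ and every $i$, the pairs $(U_i,X_t)$ and $(\tilde U_i,\tilde X_t)$ are within $\eta$ in TV;*

*(E2) for $t\ge t_*$, each $S_j$ can be guessed from its key block in $X_t$, with error probabilities summing to at most $\eta$.*

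*Then some efficient model has $\mathcal L_\rho=O(d\sqrt\eta)$.*

*Proof.* Let $t\le1-\sqrt\eta$. Generate $X^\circ$ from $Y$, and $\tilde X^\circ$ from $\tilde Y$, using histograms of accuracy $\eta/d$. This changes each joint law by at most $\eta$. For a block with known prior, the posterior mean under the histograms is a ratio of sums of polynomially many rationals, so it is efficiently computable. We output zero if the denominator vanishes.

For $t\le t_*$, let $\hat m(x)=\mathbb E[\tilde Y\mid\tilde X^\circ=x]$, computed block by block. Lemma A.1 gives $\mathbb E|\hat m_i(X_t)-m_{t,i}(X_t)|^2\le16\eta$.

For $t\ge t_*$, let $\hat S_j$ be the most likely value of $S_j$ given its key block in $X^\circ$. Then $\Pr(\hat S\ne S)\le2\eta$. Let $\hat m(x)=\mathbb E[Y\mid X^\circ=x,S=\hat S(x)]$, again computed block by block. With $m^\circ(x)=\mathbb E[Y\mid X^\circ=x]$, we have
$$|\hat m_i(x)-m_i^\circ(x)|\le2\Pr(S\ne\hat S\mid X^\circ=x).$$
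The mean square of this difference is at most $8\eta$ under $X^\circ$, and hence at most $12\eta$ under $X_t$. Applying Lemma A.1 to $m_{t,i}$ and $m_i^\circ$ then gives $\mathbb E|\hat m_i(X_t)-m_{t,i}(X_t)|^2\le40\eta$.

Set $u=(\hat m-x)/(1-t)$, except on two dyadic intervals of length $O(\sqrt\eta)$ that contain $t_*$ and $[1-\sqrt\eta,1]$. Set $u=0$ on those intervals. Each coordinate has loss at most
$$\int_0^{1-\sqrt\eta}\frac{40\eta}{(1-t)^2}\,dt+O(\sqrt\eta)=O(\sqrt\eta).$$
Fixed-point errors are negligible because $\rho$ has exponential tails. ∎

**Lemma A.4 (Hard Velocities).** *Let the prior be $\nu^{\otimes d}$. Suppose $Y$ contains disjoint payload groups $\xi_1w,\dots,\xi_Nw$, where $\xi_j\in\{\pm1\}$ and $w$ is a fixed vector with $w_1\ne0$. Let $J\subset[0,1)$ be an interval, possibly depending on $d$. Suppose that along every sequence of times $t\in J$:*

*(H1) some function of $X_t$ equals $\xi$ with probability $1-o(1)$;*

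*(H2) $(\xi,X_t)\approx(\tilde\xi,\tilde X)$, where $\tilde\xi$ is uniform, the payload groups of $\tilde X$ are $t\tilde\xi_jw$ plus the usual independent noise, and the rest of $\tilde X$ is independent of $\tilde\xi$ and that noise;*

*(H3) the channel from $\xi_j$ to its noisy group has overlap at least a constant $\omega_0>0$.*

*Let $i_j$ be the first coordinate of group $j$. Then every efficient model satisfies*
$$\sum_{j=1}^N\mathcal L_{\nu,i_j}(u)\ge\big(w_1^2\omega_0-o(1)\big)N|J|.$$
*If the data depend on a random parameter given to the model, the same holds on average, with the parameter counted as part of the rest of $X_t$.*

*Proof.* Let $f_j=\mathbb E[\xi_j\mid X_t]$ and $g_j=\mathrm{clip}\big((x_{i_j}+(1-t)u_{i_j})/w_1\big)$. Then $|u_{i_j}-v_{t,i_j}|\ge|w_1|\,|g_j-f_j|$, and
$$\mathbb E(g_j-f_j)^2=\mathbb E(g_j-\xi_j)^2-\mathbb E(f_j-\xi_j)^2.$$
By (H1), the last term is $o(1)$ uniformly in $j$.

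The statistic $N^{-1}\sum_j(g_j-\xi_j)^2$ is bounded. A polynomial-size circuit with $t$ hardwired computes it to accuracy $o(1)$ with probability $1-o(1)$. By (H2), its mean changes by $o(1)$ when we pass to $(\tilde\xi,\tilde X)$. In that experiment, every estimator of $\tilde\xi_j$ has mean square error at least
$$\int\frac{2W_+W_-}{W_++W_-}\ge\int\min(W_+,W_-)\ge\omega_0.$$
The resulting bound holds along every sequence of times, and hence uniformly on $J$. Integrating over $J$ finishes the proof. ∎

### A.2 Proof of Theorem 3.1

For even $q$, let $e=(1,-1,\dots,1,-1)\in\mathbb R^q$. The channel $\xi\mapsto\xi ae+Z$, with $Z\sim\rho^{\otimes q}$, has affinity $h_\rho(a)^q$. Write $\omega_\rho(a)$ for its overlap. Both are continuous in $a$, since translation is continuous in $L^2$ and $L^1$. Part i) of the next lemma is a case of Chernoff (1952).

**Lemma A.5.**

*i) For any density $\rho$ with $h_\rho(a)>0$, we have $\omega_\rho(a)\ge h_\rho(a)^qe^{-C\sqrt q}$, where $C$ does not depend on $q$.*

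*ii) If $\rho$ is log-concave, then $h_\rho$ and $\omega_\rho$ are nonincreasing on $[0,\infty)$, and $h_\rho$ is strictly decreasing while positive.*

*iii) Under the hypotheses of Theorem 3.1, some $a,b,\lambda>0$ satisfy (2).*

*Proof.* i) Let $f_\pm$ be the output densities for $q=2$. Swapping the two coordinates exchanges them. Under the probability density $\sqrt{f_+f_-}/h_\rho(a)^2$, the variable $\Lambda=\frac12\log(f_+/f_-)$ is therefore symmetric. It has finite variance because $\mathbb Ee^{\pm\Lambda}\le h_\rho(a)^{-2}$. For independent copies $\Lambda_j$,
$$\omega_\rho(a)=h_\rho(a)^q\,\mathbb E\exp\big(-|\Lambda_1+\dots+\Lambda_{q/2}|\big).$$
Jensen's inequality gives the claim.

ii) Marginals of log-concave functions are log-concave (Prékopa, 1973). Both functions are thus log-concave and even in $a$, hence nonincreasing on $[0,\infty)$. For any density, $h(0)=1$, $h(a)<1$ for $a>0$, and $h(a)\to0$ as $a\to\infty$. Strict decrease now follows from the convexity of $-\log h_\rho$.

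iii) For each $a>0$ with $h_\nu(a)>0$, there is a unique $\lambda(a)>0$ with $h_\rho(\lambda(a)a)=h_\nu(a)$. If this function is not constant, choose $a,b,\lambda$ with $\lambda(a)<\lambda<\lambda(b)$. This gives (2).

Suppose instead that it is constant. After dilating $\rho$, we have $h_\rho=h_\nu$ wherever $h_\nu>0$. If $h_\nu$ has a first zero, then $h_\rho$ vanishes from that point on, so $h_\nu$ cannot become positive again. Thus $h_\rho=h_\nu$ everywhere.

This says that $f=\sqrt\rho$ and $g=\sqrt\nu$ have the same autocorrelation. Since $f$ decays exponentially, Tonelli's theorem gives, for small $|\theta|$,
$$\int g(x)e^{\theta x}dx\int g(x)e^{-\theta x}dx=\int f(x)e^{\theta x}dx\int f(x)e^{-\theta x}dx<\infty.$$
If both densities are even, the Laplace transforms of $f$ and $g$ agree near zero, so $f=g$. If $\rho$ is Gaussian, then the difference of two independent variables with density proportional to $g$ is Gaussian. Independent summands of a Gaussian are Gaussian (Cramér, 1936), so $\nu$ is Gaussian. Either conclusion contradicts the hypothesis. ∎

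Next we use the coset codes of Wyner (1975). We analyze them through erasures and affinities, as in Liu et al. (2007).

**Lemma A.6.** *Fix $\omega\in(0,1)$, and put $z=\omega/10$ and $k=\lceil\omega\ell/4\rceil$. There is $c_0>0$ such that the following holds for large $\ell$. We have $2^{-k}(1+z)^\ell\le e^{-c_0\ell}$. There is a matrix $H^+\in\mathbb F_2^{(k+1)\times\ell}$ of full row rank, whose first $k$ rows we call $H$, such that:*

*i) $\sum_{x\ne0,\,Hx=0}z^{|x|}\le e^{-c_0\ell}$.*

*ii) Let $C$ be uniform on any coset of $\ker H$ or $\ker H^+$, and let $\tilde C$ be uniform on $\mathbb F_2^\ell$. Let $O,\tilde O$ be their outputs through any channel of overlap at least $\omega$. For every $i$, the pairs $(C_i,O)$ and $(\tilde C_i,\tilde O)$ are within $e^{-c_0\ell}$ in TV.*

*Proof.* Choose $H^+$ uniformly. The sum in i) has mean at most $2^{-k}(1+z)^\ell\le e^{-0.07\omega\ell}$.

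Let $E$ contain each position independently with probability $\omega$. Call $E$ *good* if, for every $i$, the columns of $H^+$ in $E\setminus\{i\}$ have rank $k+1$. A uniform $(k+1)\times j$ matrix fails to have full row rank with probability at most $2^{k+1-j}$. Also, $|E|\ge\omega\ell/2$ except with probability $e^{-\omega\ell/8}$. Thus $E$ is bad with probability at most $e^{-\omega\ell/8}+\ell\,2^{k+2-\omega\ell/2}$, on average over $H^+$.

By Markov's inequality, we can fix $H^+$ so that both this probability and the sum in i) are exponentially small. This matrix has full row rank because good sets exist.

For ii), write $W_\pm=\omega W_0+(1-\omega)W'_\pm$ with $W_0$ proportional to $\min(W_+,W_-)$. The output can then be generated from $E$ and the input bits outside $E$. If $E$ is good, the bits of $C$ in $E^c\cup\{i\}$ are exactly uniform. ∎

**Parameters.** Take $a,b,\lambda$ from (2). By Lemma A.5 i) and continuity, we can fix a large even $q$ and constants $\epsilon,\omega_0,\omega_1,\omega_2\in(0,1)$ such that, for all $s\in[1,1+\epsilon]$,
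$$h_\rho(\lambda a)^q\le\omega_1/10,\qquad\omega_\rho(\lambda b)\ge\omega_2,\tag{3}$$
$$\omega_\nu(sa)\ge\omega_1,\qquad h_\nu(sb)^q\le\omega_2/10,\qquad\omega_\nu(sb)\ge\omega_0.\tag{4}$$
Let $\ell=\lceil K\log n\rceil$ for a large constant $K$. Apply Lemma A.6 to $\omega_1$ and $\omega_2$, with a common $c_0$, and use subscripts $1$ and $2$ for the resulting objects. Let $G:\mathbb F_2^n\to\mathbb F_2^{nk_2}$ be a pseudorandom generator, and put $\mathbf H=I_n\otimes H_2$.

For an invertible binary matrix $T$ of order $nk_2$ and a uniform seed $S$, define
$$B(T)=\mathbb E_S\sum_{S':\,G(S')\ne G(S)}\ \ \sum_{x:\,\mathbf Hx=T(G(S)+G(S'))}z_2^{|x|}.$$
A uniform invertible $T$ maps each nonzero vector to a uniform nonzero vector. Hence
$$\mathbb E_TB(T)\le\frac{2^n(1+z_2)^{n\ell}}{2^{nk_2}-1}\le2^{n+1}e^{-c_0n\ell}=o(1).$$
Fix $T$ with $B(T)=o(1)$.

**Data.** Draw $S$ uniformly from $\mathbb F_2^n$. Given $S$, draw the following independently:

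- key words $C_1,\dots,C_n\in\mathbb F_2^\ell$, each uniform subject to $H_1^+C_j=(0,\dots,0,S_j)^\top$;
- a payload $D=(D_1,\dots,D_n)\in\mathbb F_2^{n\ell}$, uniform subject to $\mathbf HD=TG(S)$.

Put $R=\max(a,b)$. To form $Y$, replace each key bit $x$ by $(-1)^x(a/R)e$ and each payload bit $x$ by $(-1)^x(b/R)e$. Then $Y\in[-1,1]^d$ with $d=2n\ell q$, and $Y$ is efficiently samplable. In $X_t/(1-t)$, the two amplitudes are $sa$ and $sb$, where $s=t/(R(1-t))$.

**The prior $\rho$ is easy.** We apply Lemma A.3 with the words as blocks. Each has at most $2^\ell=\mathrm{poly}(n)$ values. Let $\tilde Y$ have the same key words and an independent uniform payload. Let $t_*$ correspond to $s=\lambda$, and put $\eta=ne^{-c_0\ell}$.

For $s\le\lambda$, the payload channel has overlap at least $\omega_2$, by (3) and monotonicity. Condition on $S$ and apply Lemma A.6 ii) to each $D_j$. This gives (E1).

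For $s\ge\lambda$, the key channel has affinity at most $z_1$. By Lemma A.6 i) and the Bhattacharyya bound, maximum likelihood decoding in $\ker H_1$ recovers $C_j$, and hence $S_j$, with error at most $e^{-c_0\ell}$. This gives (E2).

The loss is therefore $O(d\,n^{(1-c_0K)/2})$, which is at most $d^{-\beta}$ when $K$ is large enough.

**The prior $\nu$ is hard.** We apply Lemma A.4 with $N=n\ell$ and $w=(b/R)e$. Let $J$ be the set of times with $s\in[1,1+\epsilon]$. Condition (H3) is part of (4).

For (H1), decode $D$ by maximum likelihood over its whole support. The payload channel has affinity at most $z_2$. Competitors with the same value of $\mathbf HD$ contribute at most $(1+e^{-c_0\ell})^n-1$ to the error probability. All others contribute at most $B(T)$. Both terms are $o(1)$.

For (H2), first replace the key words by independent uniform words. By (4) and Lemma A.6 ii), this changes the law of $(D,X_t)$ by at most $ne^{-c_0\ell}=o(1)$. The resulting experiment uses $S$ only through $G(S)$, and it can be sampled efficiently from $G(S)$. We may therefore replace $G(S)$ by a uniform string, which makes $D$ uniform.

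We conclude that
$$\mathcal L_\nu(u)\ge\big((b/R)^2\omega_0-o(1)\big)\,|J|\,\frac d{2q}.$$
The constants $b,R,\omega_0,|J|,q$ depend only on $\rho$ and $\nu$. ∎

### A.3 Proof of Theorem 3.3

**Data.** Put $k=25n$ and $L=\lceil3\log_2n\rceil$. Let $A=(A_1,A_2)$ consist of two independent uniform $k\times n$ binary matrices. Draw uniform bits
$$p,s\in\{0,1\}^n,\qquad e\in\{0,1\}^{k\times3},\qquad r\in\{0,1\}^{k\times L}.$$
Collect them, with $p$ first, in $\mathbf b\in\{0,1\}^N$, and put $\xi=2\mathbf b-\mathbf 1$. Define an integer matrix $B$ by $B\mathbf b=y$, where
$$y_i=2(A_1s+A_2p)_i+e_{i1}+e_{i2}+e_{i3}+4\sum_{l=1}^{L}2^{l-1}r_{il}.\tag{5}$$
All operations in (5) are over the integers.

Fix an integer $\Gamma=\mathrm{poly}(n)$ that bounds the operator norm of $B$ for all $A$. Put $\epsilon=1/(nN\Gamma)$ and $R=(n/\epsilon)^2$. Form $Q$ by stacking three parts:

1. the matrix $\frac12[\,I_n\ \ 0\,]$;
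2. $R$ copies of $\epsilon B/\sqrt R$;
3. the matrix $\epsilon(\Gamma^2I-B^\top B)^{1/2}$.

Then $Q^\top Q=\frac14\mathrm{diag}(I_n,0)+\epsilon^2\Gamma^2I$, so the columns are orthogonal and $\|Q\|\le1$. The last two parts of $Y=Q\xi$ have joint Euclidean norm $1/(n\sqrt N)$. Hence $Y$ lies in the cube and has total variance $n/4+o(1)$. The third part has $N$ coordinates, so its $\ell_1$ norm is at most $1/n$.

**Part i).** Since $\|Q\xi\|$ is constant, the Gaussian posterior of $\xi$ is proportional to $\exp\big(t\langle Q^\top x,\xi\rangle/(1-t)^2\big)$. This is a product law, and taking its mean gives the formula. The Jacobian of $v_t$ is symmetric, with eigenvalues in $[-(1-t)^{-1},\,t(1-t)^{-3}]$.

**Part ii).** Write $e_{i1}+e_{i2}+e_{i3}=\pi_i+2\theta_i$ with bits $\pi_i,\theta_i$, and let $\varepsilon_i=\pi_i+\theta_i+1\bmod2$. Then $\varepsilon_i=1$ exactly when the sum is $0$ or $3$. So $\varepsilon_i$ is Bernoulli$(1/4)$ and is independent of the uniform bit $\pi_i$. Knowing $y\bmod4$ is therefore equivalent to knowing
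$$\pi\qquad\text{and}\qquad A_1s+A_2p+\varepsilon\pmod2.\tag{6}$$

We apply Lemma A.4 to the first $n$ coordinates, with $w=1/2$ and $J=[1/3,1/2]$. On this interval, $t/(1-t)\in[1/2,1]$. Let $c_1>0$ be a lower bound for $\nu$ on $[-1,1]$. Condition (H3) holds with $\omega_0=c_1$.

For (H1), the second part of $X_t/(1-t)$ contains $R$ noisy copies of a shift determined by $y_i$. Distinct values of $y_i$ give shifts at least $\epsilon/\sqrt R=n/R$ apart. The largest of the $R$ noise variables lies in $(1-n/R,1]$, except with probability $e^{-c_1n}$. Thus the maxima determine all of $y$ with probability $1-o(1)$.

By (6), we then hold a codeword of a random linear code of dimension $2n$ and length $25n$, sent through a channel of affinity $\sqrt3/2$. Averaged over $A$, maximum likelihood decoding fails with probability at most
$$4^n\Big(\frac{1+\sqrt3/2}{2}\Big)^{25n}\le0.71^n.$$
This recovers $p$.

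For (H2), first set the third part of $Y$ to zero. This changes the law of $(A,p,X_t)$ by $O(1/n)$.

Next, the last term in (5) is four times a uniform integer in $[0,2^L)$, and the other terms sum to an integer in $[0,4n+3]$. Reducing that sum modulo $4$ changes the conditional law of $y_i$ given $(A,p,s,e)$ by at most $n2^{-L}\le n^{-2}$. Doing so for every $i$ costs $O(1/n)$.

The resulting experiment can be sampled efficiently from $(A_1,A_1s+\varepsilon\bmod2)$, by drawing $A_2,p,\pi,r$ and the noise. By (LPN), we may replace $A_1s+\varepsilon$ with a uniform vector. Then $(A,y)$ is independent of $p$, which proves (H2). Lemma A.4 gives $\mathbb E_A\mathcal L_\nu\ge(c_1/24-o(1))\,n$. ∎

### A.4 Proof of Theorem 3.4

**Part i).** The two product priors are within $\eta=de^{-\kappa^2/2}=d^{1-\alpha}$ in TV. Let $m^\gamma$ and $m^\nu$ be their denoisers, and put $\hat m=\mathrm{clip}(x+(1-t)u)$. Lemma A.1 and a change of measure give
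$$\mathbb E_\nu|\hat m_i-m_i^\nu|^2\le2\,\mathbb E_\nu|\hat m_i-m_i^\gamma|^2+16\eta\le2\,\mathbb E_\gamma|\hat m_i-m_i^\gamma|^2+24\eta.$$
Set $\tilde u=(\hat m-x)/(1-t)$ for $t\le1-\sqrt\eta$, and $\tilde u=0$ afterwards. Clipping does not increase the distance to $m_i^\gamma$. Integrating therefore gives $\mathcal L_{\nu_\kappa,i}(\tilde u)\le2\mathcal L_{\gamma_\kappa,i}(u)+O(\sqrt\eta)$. Replacing the factor $2$ by $3$ absorbs fixed-point rounding.

**Data for part ii).** We follow Gupta et al. (2024) in placing a seed at a coarse scale and a function of it at a fine scale. The function is a commitment in the style of Naor (1991).

Let $n=\lfloor d^{(1-\alpha)/7}\rfloor$, and let $G:\mathbb F_2^n\to\mathbb F_2^{4n}$ be a pseudorandom generator. Fix $T\in\mathbb F_2^{4n\times n}$ such that $Tp\ne G(x)+G(x')$ for all $p\ne0$ and all $x,x'$. A uniform $T$ fails with probability at most $2^{3n-4n}$, so such a matrix exists. For independent uniform $S,P\in\mathbb F_2^n$, the string $y=G(S)+TP$ determines $P$.

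Fix a large even integer $k$. The coordinates of $Y$, padded with zeros to dimension $d$, are:

- the $n$ payload signs $(-1)^{P_j}$;
- the $n$ seed coordinates $n^{-2}(-1)^{S_j}$;
- for each bit $y_j$, a group of $R=\lfloor(d-2n)/(4n)\rfloor$ conditionally independent *fine* coordinates $n^{-4}I$, where $I$ is Binomial$(k,1/2)$ conditioned to have parity $y_j$.

Put $s=\kappa t/(1-t)$ and $\delta=sn^{-4}$. Then $\kappa X_t/(1-t)$ is $sY$ plus standard Gaussian noise, which is truncated to $[-\kappa,\kappa]$ under $\nu_\kappa$. We work with this rescaled observation.

**The untruncated prior is easy.** We apply Lemma A.3 with seed $(S,P)$ and single coordinates as blocks. Let $t_*$ correspond to $s=n^3$. Obtain $\tilde Y$ by dropping the parity conditions.

For $s\ge n^3$, the sign of each payload or seed observation gives its bit, with error at most $e^{-n^2/2}$. This gives (E2).

For $s\le n^3$, we have $\delta\le1/n$. Consider a fine coordinate $i$ and the joint density of $U_i=\pm1$ and its observation $x$. The difference of these densities for the two parities is
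$$2^{-k}\sum_{j=0}^k(-1)^j\binom kj\,(1\pm jn^{-4})\,\gamma(x-j\delta).$$
Since $j\binom kj=k\binom{k-1}{j-1}$, this is a combination of finite differences of $\gamma$ of orders $k$ and $k-1$. A difference of order $l$ has $L^1$ norm at most $\delta^l\|\gamma^{(l)}\|_1$. The displayed function therefore has $L^1$ norm $O_k(n^{1-k})$.

The unconditioned law is the equal mixture of the two parities. Conditioning on $(S,P)$ and summing over coordinates gives (E1) with $\eta=C_k\,d\,n^{1-k}$. For $k$ large enough, the loss is at most $d^{-\beta}$.

**The truncated prior is hard.** We apply Lemma A.4 to the $n$ payload signs. Let $J$ be the set of times with $s\in[1,2]$, so that $|J|=\Theta(1/\kappa)$. Condition (H3) holds with an absolute constant once $\kappa\ge3$.

For (H1), a fine observation can exceed $\kappa+(k-1)\delta$ only if $I=k$, which requires even parity. Given even parity, this happens with probability at least
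$$2^{1-k}\delta\,\gamma(\kappa)=\Omega_k(n^{-4}d^{-\alpha}).$$
Since $Rn^{-4}d^{-\alpha}=\Omega(n^2)$, every even group contains such an observation with probability $1-o(1)$. This determines $y$, and hence $P$.

For (H2), set the seed coordinates of $Y$ to zero. Their total shift has $\ell_1$ norm at most $2/n$, and the rescaled noise density has variation $O(1)$, so the TV cost is $O(1/n)$. The remaining experiment can be sampled efficiently from $G(S)$. Replacing $G(S)$ by a uniform string makes $y$ independent of $P$.

The $n$ payload coordinates thus have total loss $\Omega(n/\kappa)$. At least one of them has loss $\Omega(1/\kappa)=\Omega(1/\sqrt{\log d})$. ∎
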